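# A Cauchy–Schwarz Proof of the Bucklew–Radeke Theorem on Simulation in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bucklew and Radeke gave a one-parameter family of importance sampling densities that is efficient for rare events in small Gaussian noise, however many minimum rate points the event has. We give a simpler proof of their theorem. It uses one Gaussian integral, the series defining the Bessel function, and one application of the Cauchy–Schwarz inequality. For nondegenerate noise in any dimension, it bounds the second moment of the estimator for every nonempty Borel set and every noise level. Efficiency follows when the set has positive volume at rates arbitrarily close to its minimum rate. This condition is implied by the standing assumption of the original paper, and it is necessary for the exact decay rate stated there.**

***Index Terms*—Cauchy–Schwarz inequality, Gaussian noise, importance sampling, rare events.**

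## I. INTRODUCTION

A well-designed digital receiver makes errors so seldom that counting them in a direct simulation is impractical. Importance sampling draws the noise from a biased density under which errors are common, and then weights each error by a likelihood ratio. The difficulty lies in choosing that density, because the set of noise vectors that cause an error is seldom known in detail.

For Gaussian noise, Bucklew and Radeke [4] found a choice that depends on the error set only through one number, its minimum rate. They proved, under a standing regularity assumption on the set, that the second moment of the resulting estimator has the best possible exponential decay as the noise becomes small. Their density is the noise density multiplied by a normalized modified Bessel function. Their proof represents this factor as an average over a sphere, evaluates the average, and applies the large-argument asymptotics of the Bessel function.

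This paper shows that none of those steps is needed. Up to a constant, the factor is a power series $\sum_j y^{2j}/(j!\,m_j)$, where the $m_j$ are the moments of the normalized noise energy. These moments cancel when the series is integrated, which shows that the total mass is one. They cancel again in the inequality

$$
\Bigg(\sum_j \frac{(\theta y)^j}{j!}\Bigg)^2\le \Bigg(\sum_j \frac{m_j\theta^{2j}}{j!}\Bigg)\Bigg(\sum_j\frac{y^{2j}}{j!\,m_j}\Bigg).
$$

The left side is $e^{2\theta y}$, and for $0<\theta<1$ the first factor on the right is a finite constant. This gives the exponential growth on which the theorem rests.

Section II fixes the notation and the assumption on the error set. Section III reviews earlier work and states the theorem. Section IV gives two examples, and Section V compares the argument with other proofs. The complete proof is in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

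Let $G$ be a zero-mean Gaussian vector in $\mathbb R^d$, $d\ge1$, with positive definite covariance $K$ and density $p$. Its rate function is

$$
R(x)=\tfrac12x^TK^{-1}x=\tfrac12\|K^{-1/2}x\|^2 .
$$

The noise is $N=G/\sqrt n$, with density

$$
p_n(x)=n^{d/2}p(\sqrt n\,x)=p(0)\,n^{d/2}e^{-nR(x)}. \tag{1}
$$

For a nonempty Borel set $A\subset\mathbb R^d$, put

$$
\rho_n=P(N\in A),\qquad r=\inf_{x\in A}R(x).
$$

Points of $A$ at which $R=r$ are called *minimum rate points*.

Given a positive probability density $q_n$, we estimate $\rho_n$ by the average $\hat\rho_n$ of $1_A\,p_n/q_n$ over $k$ independent samples from $q_n$. This estimator is unbiased, and

$$
0\le k\operatorname{Var}(\hat\rho_n)=F_{q_n}-\rho_n^2,\qquad
F_{q_n}=\int_A\Big(\frac{p_n}{q_n}\Big)^2q_n\,dx. \tag{2}
$$

The sequence $\{q_n\}$ is *efficient* if

$$
\lim_{n\to\infty}\frac1n\log F_{q_n}=2\lim_{n\to\infty}\frac1n\log\rho_n=-2r. \tag{3}
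$$

Some assumption on $A$ is needed for (3), since a single point has $F_{q_n}=\rho_n=0$. We use the condition

$$
A_\varepsilon=\{x\in A:R(x)<r+\varepsilon\}\ \text{ has positive volume for every }\varepsilon>0. \tag{4}
$$

It holds, for instance, whenever $A$ lies in the closure of its interior.

In [4], the set is closed, and a standing assumption [4, Sec. II] ensures that $n^{-1}\log\rho_n\to-r$. That limit is used in the last step of the proof there. It implies (4), as Remark 1 below shows, so our setting contains that of [4].

## III. EFFICIENT ESTIMATORS

For finitely many minimum rate points, Sadowsky and Bucklew [8] obtained efficient mixtures of mean shifts under technical conditions, and Schlebusch [9] found other efficient choices. The theorem of [4] removed the restriction on the number of such points in Gaussian noise. Bucklew, Nitinawarat, and Wierer [3] developed universal mixtures further. Chan and Lai [5] used mixing densities that depend on $n$ and on the event, and obtained a sharper form of optimality under smoothness assumptions.

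Part b) of the following statement contains [4, Th. 1].

*Theorem 1:* Let $A$ be a nonempty Borel set, let $r=\inf_AR$ and $\nu=d/2-1$, and define

$$
q_n(x)=p_n(x)\,e^{-nr}\,\Gamma\Big(\frac d2\Big)\Big(\frac2r\Big)^{\nu/2}\,
\frac{I_\nu\big(n\sqrt{2r}\,\|K^{-1/2}x\|\big)}{\big(n\|K^{-1/2}x\|\big)^{\nu}}. \tag{5}
$$

Here $I_\nu$ is the modified Bessel function of the first kind, and the values at $x=0$ or $r=0$ are taken by continuity.

a) Each $q_n$ is a positive probability density, and for every $n$ and every $0<\theta<1$,

$$
F_{q_n}\le(1-\theta^2)^{-d}\,e^{-2(2\theta-1)nr}. \tag{6}
$$

Consequently,

$$
\limsup_{n\to\infty}\frac1n\log F_{q_n}\le-2r. \tag{7}
$$

b) If $A$ satisfies (4), then $\{q_n\}$ is efficient.

The next two remarks are verified at the end of the Appendix. The proof of the theorem uses neither.

*Remark 1:* Condition (4) cannot be weakened. If $A_\varepsilon$ has volume zero for some $\varepsilon>0$, then

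$$
\limsup_{n\to\infty}\frac1n\log\rho_n\le-r-\varepsilon,\qquad
\limsup_{n\to\infty}\frac1n\log F_{q_n}\le-2r-\varepsilon .
$$

*Remark 2:* As shown in [4], one can sample from $q_n$ by returning $N+\sqrt{2r}\,K^{1/2}U$, where $U$ is uniform on the unit sphere and independent of $N$.

## IV. EXAMPLES

*Example 1 (A Fixed Noise Level):* Let $r>0$ and take $\theta=4nr/(4nr+d)$ in (6). Since $1-\theta^2\ge1-\theta$ and $4nr(1-\theta)\le d$, we obtain

$$
F_{q_n}\le e^{d}\Big(1+\frac{4nr}{d}\Big)^{d}e^{-2nr}. \tag{8}
$$

In particular, for fixed $r$, the upper bound (7) remains valid when $A$, $K$, and $d$ vary with $n$, provided that $d=o(n)$.

The first example of [4] is the exterior of a disk, with $d=2$, $nr=50$, and $\rho_n=e^{-50}$. There (8) gives $F_{q_n}/\rho_n^2<7.6\times10^4$, whereas the same ratio for direct simulation is about $5.2\times10^{21}$. We have not tried to optimize the polynomial factor.

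*Example 2 (A Mistuned Parameter):* In practice, $r$ may be unknown. Suppose that $A$ satisfies (4), but that (5) is used with some $s\ge0$ in place of $r$. Then

$$
\lim_{n\to\infty}\frac1n\log F_{q_n}=-2r+(\sqrt r-\sqrt s)^2. \tag{9}
$$

Indeed, formulas (11), (12), and (15) of the Appendix do not involve $A$, so they hold with parameter $s$. Since $U_1\le1$ in (15), they give

$$
e^{n(s-2\sqrt{sR(x)})}\le\frac{p_n(x)}{q_n(x)}\le(1-\theta^2)^{-d/2}e^{n(s-2\theta\sqrt{sR(x)})}.
$$

Substituting into $F_{q_n}=\int_A(p_n/q_n)\,p_n\,dx$ yields

$$
e^{n(s-2\sqrt{s(r+\varepsilon)})}P(N\in A_\varepsilon)\le F_{q_n}\le(1-\theta^2)^{-d/2}e^{n(s-2\theta\sqrt{sr})}\rho_n .
$$

Use (14) on the left, and on the right use $n^{-1}\log\rho_n\to-r$ from Theorem 1. Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $\theta\uparrow1$, gives the exponent $s-2\sqrt{sr}-r$. This is (9).

## V. DISCUSSION

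The proof in [4] uses the density of one coordinate on the sphere, an integral representation of $I_\nu$, the monotonicity of $I_\nu$, a moment bound under $q_n$, and the asymptotics of $I_\nu$. The present proof needs only the definition of $I_\nu$. It treats all $d\ge1$ and $r\ge0$ together, and it gives an explicit bound for each $n$.

A standard alternative is to bound a mixture from below by keeping only the shifts near the observed point, as in [5, proof of Th. 2]. Here that would mean keeping a cap of the sphere. This avoids the Bessel asymptotics, but it applies to (5) only after (5) has been identified with the spherical mixture. Our argument needs neither that identification nor the cap. The mixture methods do have the advantage of covering non-Gaussian problems. (For [3], we rely on the account in [5, Sec. 2.2].)

Two ingredients of the proof are known. First, (11) is a form of the classical representation of a noncentral chi-square law as a Poisson mixture of central ones [6, Ch. 29]. Second, the lower bound on the Bessel function expressed by (12) is, with the same constant, Lemma 2.1 of Liu, Power, and Chen [7], who use it for norm concentration. They prove it by integrating a bound of Amos [2] on ratios of Bessel functions and then using convexity, with a separate argument for $d=1$. Our contribution is its one-line derivation from the Cauchy–Schwarz inequality, which we have not seen elsewhere, and the resulting proof of Theorem 1. Neither known result is assumed below.

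## APPENDIX

### Proof of Theorem 1

All sums run over $j\ge0$. Their terms are nonnegative, so they may be integrated term by term.

Let $m_j=E[(nR(N))^j]$. By (1) and the substitution $x\mapsto x/\sqrt{1-t}$,

$$
\sum_j\frac{m_jt^j}{j!}=\int e^{tnR(x)}p_n(x)\,dx=(1-t)^{-d/2},\qquad 0\le t<1. \tag{10}
$$

Comparing coefficients gives $m_j=\Gamma(j+d/2)/\Gamma(d/2)$.

Put $y=n\sqrt{rR(x)}$, so that (5) reads $q_n/p_n=e^{-nr}\,\Gamma(d/2)\,y^{-\nu}I_\nu(2y)$. By definition [1, eq. 9.6.10], $I_\nu(2y)=\sum_jy^{2j+\nu}/(j!\,\Gamma(j+\nu+1))$. Hence

$$
\frac{q_n(x)}{p_n(x)}=e^{-nr}\sum_j\frac{y^{2j}}{j!\,m_j}>0. \tag{11}
$$

Since $\int y^{2j}p_n\,dx=(nr)^jm_j$, we have $\int q_n\,dx=e^{-nr}\sum_j(nr)^j/j!=1$.

For $0<\theta<1$, the Cauchy–Schwarz inequality, (10), and (11) give

$$
e^{2\theta y}=\Bigg(\sum_j\frac{(\theta y)^j}{j!}\Bigg)^2
\le\Bigg(\sum_j\frac{m_j\theta^{2j}}{j!}\Bigg)\Bigg(\sum_j\frac{y^{2j}}{j!\,m_j}\Bigg)
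=(1-\theta^2)^{-d/2}\,e^{nr}\,\frac{q_n(x)}{p_n(x)}. \tag{12}
$$

On $A$ we have $y\ge nr$, and therefore

$$
\frac{p_n(x)}{q_n(x)}\le(1-\theta^2)^{-d/2}e^{-(2\theta-1)nr},\qquad x\in A. \tag{13}
$$

Squaring and integrating over $A$ against $q_n$ gives (6). Letting $n\to\infty$ and then $\theta\uparrow1$ gives (7). This proves a).

For b), (1) gives

$$
\rho_n\ge P(N\in A_\varepsilon)\ge p(0)\,n^{d/2}e^{-n(r+\varepsilon)}\operatorname{vol}(A_\varepsilon). \tag{14}
$$

Under (4), it follows that $\liminf n^{-1}\log\rho_n\ge-r$. Together with $\rho_n^2\le F_{q_n}$ and (7), this proves (3). ∎

### Verification of the Remarks

*Remark 1.* If $A_\varepsilon$ has volume zero, then $\rho_n\le P(R(N)\ge r+\varepsilon)$. Applying (2) and (7) to the set $\{R\ge r+\varepsilon\}$, with its own parameter $r+\varepsilon$, gives the first assertion. The second follows from the first, from (13) with $\theta\uparrow1$, and from $F_{q_n}\le\rho_n\sup_A(p_n/q_n)$.

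*Remark 2.* Expanding the quadratic form in (1) and using the rotational invariance of $U$, we find that $N+\sqrt{2r}K^{1/2}U$ has density

$$
E\big[p_n(x-\sqrt{2r}K^{1/2}U)\big]=p_n(x)\,e^{-nr}\,E\big[e^{2yU_1}\big].
$$

We compute the last expectation by the usual polar decomposition. A standard Gaussian vector $Z$ has a uniform direction that is independent of its length, and $E\|Z\|^{2j}=2^jm_j$. Thus

$$
E[U_1^{2j}]=\frac{E[Z_1^{2j}]}{E\|Z\|^{2j}}=\frac{(2j)!}{4^j\,j!\,m_j}.
$$

The variable $U_1$ is bounded and its odd moments vanish, so

$$
E\big[e^{2yU_1}\big]=\sum_j\frac{y^{2j}}{j!\,m_j}. \tag{15}
$$

By (11), the density is $q_n$. ∎
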